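# Memoryless Routing of Multi-Commodity Flows: a Square-Root Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The stateless algorithm of Awerbuch and Khandekar routes multi-commodity flows within $1+\epsilon$ of the minimum congestion. Each of its agents reads the current link loads and its own previous flow. We study what can be achieved without the second input, that is, by *memoryless* agents that choose routes in synchronous rounds from the current loads alone.

We give a two-hop directed network with $m$ links on which every memoryless algorithm, for some fixed demands and initial routing, is $\Omega(\sqrt m)$ times worse than optimal in every second round. The algorithm may use agent names, private coins and unlimited computation. The bound assumes adversarial errors in the load readings, which can be arbitrarily small. For continuous splitting rules no errors are needed.

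For load balancing on $m$ identical servers the bound is $(1-o(1))\sqrt{m/2}$, and this is tight up to a factor of $\sqrt2$: splitting demand almost in inverse proportion to load reaches ratio $(1+\epsilon)\sqrt m$ in poly-logarithmic time. On this problem the best ratio is therefore $\Theta(m)$ without feedback, $\Theta(\sqrt m)$ with load feedback only, and $1+\epsilon$ when agents also know their own flows.

## 1 Introduction

This paper asks how little a distributed routing algorithm can remember and still come close to the minimum congestion.

### 1.1 Stateless and memoryless algorithms

Awerbuch and Khandekar [AK07] gave a routing algorithm that needs no initialization and no coordination among agents. It reaches a $1+\epsilon$ approximation in $\tilde O(H)$ rounds, where $H$ bounds the path length. It is called *stateless*, but each agent begins a round by reading its own flow vector, which consists of up to $m$ numbers left over from the previous round. The two components of the algorithm differ in whether they need this vector.

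**Routing metric.** Link costs are computed from the public loads. No private information is involved.

**Flow control mechanism.** Speed limits and an inertia threshold tie the new flow of an agent to its old flow. They cannot be enforced without the old flow.

A natural improvement would be to keep only the first component. Routes would then be a function of the link-state database, as in ordinary link-state protocols. Shortest-path rules of this kind are known to oscillate, and [AK07] argue informally that greedy users need flow control. This leaves many other possibilities. Agents could split their traffic smoothly, randomize, act differently according to their names, or use the loads to leave messages for the next round.

We show that all these possibilities lose a polynomial factor, and we find the exact exponent for load balancing.

**Organization of this paper.** Sec. 2 defines the model, Sec. 3 gives the results, and Sec. 4 compares them with earlier work. Sec. 5 describes the construction and the algorithms, and Sec. 6 explains their parameters. The lower bounds are proved in Appendices A and B, and the upper bounds in Appendix C.

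## 2 The statement of the problem

**Multi-commodity flows.** A network has $m$ links with capacities $c(e)>0$. An instance is a set of agents with distinct names from $\{1,\dots,k\}$. Agent $i$ has a demand $d_i>0$ and a *type*, which is its set of admissible paths. Several agents may have the same type.

A routing splits each demand exactly among its admissible paths. The load $\ell(e)$ is the total flow on $e$ divided by $c(e)$. The congestion is $|\ell|=\max_e\ell(e)$, and $\mathrm{OPT}$ is its minimum over all routings.

**Billboard computing model.** The instance is fixed throughout an execution. The routing in round $0$ is arbitrary, as self-stabilization requires. Let $\ell_t$ be the load vector of round $t$. In round $t+1$ every agent receives a *reading* $\lambda$ of $\ell_t$ and routes its demand afresh.

A reading is *$\delta$-accurate* if $(1-\delta)\ell_t\le\lambda\le(1+\delta)\ell_t$ on every link. The errors are chosen by an adversary and may differ between agents.

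**Definition 2.1** An algorithm is *memoryless* if the flow chosen by an agent depends only on the network, $k$, $\delta$, the agent's name, type and demand, its current reading, and fresh private coins.

In particular, there is no round counter and no shared source of fresh randomness. The dependence on the reading is arbitrary.

**Two networks.**

- $B_m$ is the client–server case $H=1$ singled out in [AK07]. There are $m$ parallel links (servers) of capacity $1$. A type is a nonempty set of servers.
- $G_n$ is a directed acyclic graph on the nodes $s_1,\dots,s_n,o,o',t_1,\dots,t_n$. For each $j$, the links $(s_j,o)$ and $(o',t_j)$ have capacity $1$, and the links $(s_j,o')$ and $(o,t_j)$ have capacity $n$. Thus $m=4n$. A type consists of all paths between a source and a sink.

Links of capacity $1$ are *narrow*. In $G_n$, each pair $(s_j,t_{j'})$ has two paths, and each of them contains one narrow link.

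**Notation 2.2** Put $r=m-1$ for $B_m$ and $r=n$ for $G_n$. The all-ones load vector is $\mathbf 1$.

## 3 Our results and techniques

Our main result is the following lower bound.

**Theorem 3.1** Let the network be $B_m$ or $G_n$. Let $0<\epsilon\le1/4$, $r\ge8/\epsilon^4$ and $0<\delta\le1$. Let $K\ge8m/\delta$ be an integer and $k=m^2K$. For every memoryless algorithm there are an instance, an initial routing and a choice of $\delta$-accurate readings such that
$$|\ell_t|\ \ge\ (1-4\epsilon)\sqrt{r/2}\cdot \mathrm{OPT}\tag{1}$$
holds in the following sense. If the algorithm is deterministic, (1) holds for every odd $t$. If it is randomized, then for each $T$, (1) holds for all odd $t\le T$ with probability at least $1-2mT\exp(-\delta^2K/(32m))$.

For $\delta=1/\mathrm{poly}(m)$, polynomially many agents thus keep a randomized algorithm failing for exponentially many rounds.

The next two results do without adversarial errors. A *continuous splitting rule* is an algorithm in which the fractions sent on the admissible paths depend only on the type and, continuously, on the reading.

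**Corollary 3.2** Let the network, $\epsilon$ and $r$ be as in Theorem 3.1. For every continuous splitting rule there are an instance with at most one agent per type and an initial routing such that, with exact readings, (1) holds for every odd $t$.

**Theorem 3.3** Consider $B_m$ with $m\ge2^{16}$ and $k=m^4$. Suppose all agents see each load rounded to the nearest multiple of $1/N$, for an integer $1\le N\le\sqrt m$. For every deterministic memoryless algorithm there are an instance with $\mathrm{OPT}\le2$ and an initial routing such that $|\ell_t|\ge\sqrt m/256$ for *every* $t$. This remains true if the loads are perturbed by less than $1/(4N)$ before rounding.

The exponent $1/2$ is the right one on both networks.

**Theorem 3.4** Let $m\ge2$, $0<\epsilon\le1/4$, $\Lambda=\ln(2m/\epsilon)$ and $\delta\le\epsilon^5/(32m\Lambda^3)$. On $B_m$, the continuous splitting rule of Fig. 2 satisfies
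$$|\ell_t|\le(1+4\epsilon)\sqrt m\cdot\mathrm{OPT}$$
for all $t\ge t_0=O(\Lambda^3/\epsilon)$. This holds for every instance, every initial routing and all $\delta$-accurate readings. On $G_n$, the same rule applied to the narrow links achieves ratio $\max\{3,(1+4\epsilon)\sqrt{2n}\}$.

For general networks we have a weaker bound, which needs a limit on the number of paths.

**Theorem 3.5** Consider any network with $m\ge8$ links, arbitrary capacities and path lengths, and at most $q$ admissible paths per agent. If $\delta\le1/(3\ln m)$, the rule of Fig. 3 satisfies $|\ell_t|=O(q\,m^{2/3})\cdot\mathrm{OPT}$ in every round after the first $O(\log m\log\log m)$.

The idea of the lower bound is that memoryless agents can avoid a link only while it looks congested. When all links look alike, some link, the *hub*, attracts about half the traffic of $r$ types that could all be served elsewhere. Suppose the hub shows load $X$, the other links show load $1$, and these agents respond by sending a fraction $p$ of their demand to the hub.

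- If $p\ge X/r$, a total demand of $X/p\le r$ keeps the hub at load $X$ forever.
- If $p$ is below about $1/(2X)$, take a total demand of about $2X$. The response leaves at most $1$ on the hub, and fixed background traffic raises this to exactly $1$. All links look alike again, so the traffic returns and the load goes back to $X$.

Escaping both cases requires roughly $X>\sqrt{r/2}$.

This sketch is circular. Moving traffic to the hub also changes the other loads slightly, and an arbitrary rule may react to those changes in any way. The demands we need depend on the agents' response, which depends on the demands. We resolve this with Brouwer's fixed point theorem, and the reading errors supply the continuity that the rule itself may lack.

The upper bound balances the two cases by taking $p\approx1/X$. This is at the edge of instability, so the main task is to prove convergence for all instances and starting points. We do this with a potential function that decreases because total load is conserved.

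## 4 Existing results

| Reference | What an agent uses | Ratio on $B_m$ |
|---|---|---|
| Oblivious routing, cf. [ACF+03] | its type | $\Theta(m)$ |
| This paper, lower bound | type and loads (arbitrarily small errors) | $\ge(1-o(1))\sqrt{m/2}$ |
| This paper, upper bound | type and loads (inverse polynomial errors) | $\le(1+o(1))\sqrt m$ |
| [AK07] | type, loads and its own flow | $1+\epsilon$ |

*Figure 1: Information available to an agent versus approximation ratio.*

**Algorithms that keep their flows.** The algorithms of [FV05, FRV06, AKR07, AK07] all update a current flow, and so does the recent accelerated centralized method of [CGS25]. Our lower bounds do not apply to them. They show that the dependence on the past in [AK07] cannot be removed, however much convergence time one is willing to give up.

**Oblivious routing.** An oblivious scheme is a memoryless algorithm that ignores its reading. Undirected networks admit ratio $O(\log|V|)$ [Räc08], so a polynomial lower bound needs directed links or restricted paths. For directed networks, Azar et al. [ACF+03] proved a lower bound of $\Omega(\sqrt{|V|})$, and Ene et al. [EMPS16] raised it to $\Omega(|V|)$. Our first step, taking one type per pair of links and finding the hub by averaging, is the argument of [ACF+03]. Against load-sensitive agents that argument gives only a single bad round. The new step is to make the bad rounds recur under fixed demands.

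**Stability of load-sensitive routing.** The closest earlier work is by Bertsekas [Ber82]. He showed that adaptive shortest-path routing oscillates, and that it can be damped by a constant bias or by averaging past routings. Wang et al. [WLLD05] found a trade-off between stability and utility when link costs mix a static and a dynamic term. Herding under stale load information is studied in [Mit00, FV05]. These works analyze particular families of rules. Jaggard et al. [JSW11] prove general non-convergence results for agents with bounded recall, but these rely on asynchronous schedules. We know of no earlier polynomial lower bound on congestion that covers arbitrary functions of the load vector.

**Proportional rules.** Splitting in proportion to server weights is used in [AZM18], where the weights are stored and updated over time. The monotonicity argument in Sec. C.1 is in the style of those for multiplicative algorithms in optimal design [Yu10]. The contraction argument in Sec. C.3 resembles the one for Lewis weights [CP15].

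## 5 Description of the construction and the algorithms

### 5.1 The lower bound framework

Fix a memoryless algorithm and the parameters of Theorem 3.1.

**Background traffic.** In both networks, every link is the only path of some type. With at most $m$ agents we can therefore add any fixed nonnegative vector to the loads.

**Candidates.** Reserve $K$ names for each type with exactly two paths, and give each of these *candidates* demand $(1-\epsilon)/K$. At least $m$ names remain for background traffic. The hard instance will consist of some of the candidates and background traffic. By Definition 2.1, a candidate's response to a given reading does not depend on which other agents are present.

**The hub.** Give all candidates the reading $\mathbf 1$. There are $r/2$ times as many two-path types as narrow links, and each of their paths has one narrow link. So some narrow link $e^*$ receives expected flow at least $(1-\epsilon)r/2$. Keep only the $r$ two-path types that can use $e^*$, and number them $1,\dots,r$.

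Let $u_i(\lambda)\in[0,1/K]$ be the expected flow that candidate $i$ sends through $e^*$ on reading $\lambda$. Then
$$\sum_iu_i(\mathbf 1)\ge(1-\epsilon)r/2.\tag{2}$$

Let $a_j$ be the load vector of a unit flow on the path of type $j$ through $e^*$, and $b_j$ that of a unit flow on its other path. Then $a_j(e^*)=1$, $b_j(e^*)=0$, and
$$\sum_{j=1}^r\big(a_j(e)+b_j(e)\big)\le1\qquad\text{for all }e\ne e^*.\tag{3}$$
Indeed, any other narrow link lies on at most one of these paths, and a link of capacity $n$ lies on at most $n$ of them. In particular, the candidates can never put load more than $1-\epsilon$ on a link other than $e^*$.

**Hot readings.** Put $X=(1-\epsilon)\sqrt{r/2}$ and define
$$L(z)=\mathbf 1+\sum_jz_j(a_j-b_j),\qquad \mathcal Z=\Big\{z\in[0,\epsilon]^r:\ \sum_jz_j=X-1\Big\}.$$
The vector $L(z)$ arises from $\mathbf 1$ when each type $j$ moves $z_j$ units to the hub.

**Quiet and loud candidates.** Candidate $i$ is *quiet at* $z\in\mathcal Z$ if $u_i(L(z))\le u_i(\mathbf 1)/X$, and *loud at* $z$ otherwise. Let $Q(z)$ be the sum of $u_i(\mathbf 1)$ over the candidates that are quiet at $z$. If $Q(z)\le\epsilon r/4$ for some $z$, we build a congested fixed point. Otherwise we build a congested cycle of length two.

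### 5.2 Detailed description of the algorithms

> **Procedure InverseLoad** for an agent with server set $S_i$
> 1. Read $\lambda$. For every server $e$, set $w(e)\leftarrow\lambda(e)+\frac\epsilon m\sum_{e'}\lambda(e')$.
> 2. Split $d_i$ over $e\in S_i$ in proportion to $w(e)^{-\alpha}$, where $\alpha=1-\epsilon/\Lambda$.

*Figure 2: The rule for load balancing.*

> **Procedure InversePrice** for an agent with path set $\mathcal P_i$
> 1. Read $\lambda$. For every link $e$, set $w(e)\leftarrow\lambda(e)+|\lambda|/m$.
> 2. Give path $P$ the price $\sum_{e\in P}w(e)^\theta/c(e)$, where $\theta=\frac12(1-1/\ln m)$.
> 3. Split $d_i$ over $\mathcal P_i$ in inverse proportion to price.

*Figure 3: The rule for general networks.*

## 6 The reasons for the parameters

This section is informal and is not used in the proofs.

**Choice of the exponent $\alpha$.** Consider a hub shared by $r$ unit demands, each of which also has a server of its own. The hub's load evolves roughly as $x\mapsto r x^{-\alpha}$. The fixed point $r^{1/(1+\alpha)}$ improves as $\alpha$ grows, but it is attracting only for $\alpha<1$. Our choice is close enough to $1$ to lose only a factor $1+O(\epsilon)$, and far enough from $1$ to converge in poly-logarithmic time.

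**Choice of the offset.** Adding a multiple of the average load keeps all weights within a polynomial factor of each other. The average load never changes, so the offset acts like background traffic.

**Choice of the exponent $\theta$.** In a general network, total load is not conserved. The share of a path can change through its own price and through the prices of its competitors. Taking $2\theta<1$ damps the sum of the two effects, and gives the exponent $1/(1+\theta)\approx2/3$.

## Summary, conclusions and open problems

Agents that see only the current loads, with arbitrarily small adversarial errors, lose a factor of $\Omega(\sqrt m)$. This holds even with two paths per commodity and two hops per path. On identical servers the bound is tight up to $\sqrt2$.

We have not determined the exponent for general networks. With a constant number of paths per agent it lies between $1/2$ and $2/3$, and without that restriction we have only the lower bound. Our lower bounds also leave out discontinuous rules that read exact real loads, and agents that see a round counter or a short history of loads.

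## References

[ACF+03] Y. Azar, E. Cohen, A. Fiat, H. Kaplan, and H. Räcke. Optimal oblivious routing in polynomial time. In *STOC*, 2003.

[AK07] B. Awerbuch and R. Khandekar. Greedy distributed optimization of multi-commodity flows. In *PODC*, 2007. Journal version in *Distributed Computing*, 2009.

[AKR07] B. Awerbuch, R. Khandekar, and S. Rao. Distributed algorithms for multicommodity flow problems via approximate steepest descent framework. In *SODA*, 2007.

[AZM18] S. Agrawal, M. Zadimoghaddam, and V. Mirrokni. Proportional allocation: simple, distributed, and diverse matching with high entropy. In *ICML*, 2018.

[Ber82] D. P. Bertsekas. Dynamic behavior of shortest path routing algorithms for communication networks. *IEEE Trans. Automatic Control*, 27(1), 1982.

[CGS25] L. Chen, A. Graur, and A. Sidford. Accelerated approximate optimization of multi-commodity flows on directed graphs. arXiv:2503.24373, 2025.

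[CP15] M. B. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. In *STOC*, 2015.

[EMPS16] A. Ene, G. Miller, J. Pachocki, and A. Sidford. Routing under balance. In *STOC*, 2016.

[FRV06] S. Fischer, H. Räcke, and B. Vöcking. Fast convergence to Wardrop equilibria by adaptive sampling methods. In *STOC*, 2006.

[FV05] S. Fischer and B. Vöcking. Adaptive routing with stale information. In *PODC*, 2005.

[JSW11] A. D. Jaggard, M. Schapira, and R. N. Wright. Distributed computing with adaptive heuristics. In *ICS*, 2011.

[Mit00] M. Mitzenmacher. How useful is old information? *IEEE Trans. Parallel and Distributed Systems*, 11(1), 2000.

[Räc08] H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. In *STOC*, 2008.

[WLLD05] J. Wang, L. Li, S. H. Low, and J. C. Doyle. Cross-layer optimization in TCP/IP networks. *IEEE/ACM Trans. Networking*, 13(3), 2005.

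[Yu10] Y. Yu. Monotonic convergence of a general algorithm for computing optimal designs. *Annals of Statistics*, 38(3), 2010.

# Appendix: Proofs

## A The lower bound for accurate readings

### A.1 Basic properties

We use the notation of Sec. 5.1. Since $r\ge8/\epsilon^4$ and $\epsilon\le1/4$,
$$X\ge1/\epsilon\ge4\qquad\text{and}\qquad4X\le\sqrt{8r}\le\epsilon^2r.\tag{4}$$
Hence $\mathcal Z$ is nonempty, and it is compact and convex. By (3), for $z,z'\in[0,\epsilon]^r$,
$$L(z)(e^*)=1+\sum_jz_j,\qquad|L(z)(e)-1|\le\epsilon\ \ (e\ne e^*),\qquad\|L(z)-L(z')\|_\infty\le\|z-z'\|_1.\tag{5}$$

**Lemma A.1** If numbers in $[0,1/K]$ have sum at least $y\ge0$, then some subset of them has sum in $[y-1/K,\,y]$.

*Proof.* Take the longest prefix whose sum is at most $y$. □

### A.2 Loud agents sustain a fixed point

**Lemma A.2** Suppose $Q(z)\le\epsilon r/4$ for some $z\in\mathcal Z$. Then there is an instance with $\mathrm{OPT}\le1+2\epsilon$ whose expected load vector is $L(z)$ when all agents read $L(z)$.

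*Proof.* Let $W_j\le1$ be the sum of $u_i(\mathbf 1)$ over the candidates of type $j$ that are loud at $z$, and let $W=\sum_jW_j$. By (2),
$$W\ge(1-\epsilon)r/2-\epsilon r/4\ge(1-\epsilon)^2r/2=X^2.$$
The values $u_i(L(z))$ of the loud candidates of type $j$ sum to at least $W_j/X\ge XW_j/W$. By Lemma A.1, we can select some of them whose values have sum
$$y_j\in[XW_j/W-1/K,\ XW_j/W].$$
Then $y_j\le1/X\le\epsilon$ and $X-r/K\le\sum_jy_j\le X$.

On reading $L(z)$, the selected agents put expected load at most $X$ on $e^*$ and at most $1-\epsilon$ on each other link. By (5), this load vector is at most $L(z)$. Add background traffic equal to the difference.

To bound $\mathrm{OPT}$, send every selected agent along its path that avoids $e^*$. The load vector becomes $L(z)-\sum_jy_j(a_j-b_j)$. On $e^*$ this is at most $r/K\le1$. On other links it is at most $1+2\epsilon$, by (3) and (5). □

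### A.3 Quiet agents sustain an oscillation

**Lemma A.3** Suppose $Q(z)>\epsilon r/4$ for all $z\in\mathcal Z$. Then there are an instance with $\mathrm{OPT}\le1$, a vector $z'\in[0,\epsilon]^r$ with $\sum_jz'_j\ge X-1-\delta/8$, and for each agent $i$ a reading $\lambda_i$ with $\|\lambda_i-L(z')\|_\infty\le\delta/4$, such that:

1. if each agent $i$ reads $\lambda_i$, the expected load vector is $\mathbf 1$;
2. if all agents read $\mathbf 1$, the expected load vector is $L(z')$.

*Proof.* **Finding a self-consistent reading.** Let $\mathcal Q_i\subseteq\mathcal Z$ be the set of points at which candidate $i$ is quiet. Distances below are in the $\ell_1$ norm, and the distance to the empty set is infinite. Define
$$h_j(z)=\sum_{i\text{ of type }j}u_i(\mathbf 1)\cdot\max\Big\{0,\ 1-\frac8\delta\,\mathrm{dist}(z,\mathcal Q_i)\Big\}.$$
Each $h_j$ is continuous, whatever the sets $\mathcal Q_i$ are. Also $0\le h_j\le1$ and $\sum_jh_j(z)\ge Q(z)>\epsilon r/4$. Put
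$$\Psi_j(z)=(X-1)\,\frac{h_j(z)}{\sum_{j'}h_{j'}(z)}.$$
By (4), $\Psi_j(z)\le\frac{4X}{\epsilon r}h_j(z)\le\epsilon h_j(z)\le\epsilon$. So $\Psi$ maps $\mathcal Z$ continuously into itself. By Brouwer's theorem it has a fixed point $z^*$, and $z^*_j\le\epsilon h_j(z^*)$ for every $j$.

**Selecting the agents.** Call candidate $i$ *eligible* if $\mathrm{dist}(z^*,\mathcal Q_i)<\delta/8$. For each eligible $i$, choose $z^i\in\mathcal Q_i$ with $\|z^i-z^*\|_1<\delta/8$. Put $\lambda_i=L(z^i)$ and define the *swing* of $i$ as $x_i=u_i(\mathbf 1)-u_i(\lambda_i)$. Since $i$ is quiet at $z^i$,
$$(1-1/X)\,u_i(\mathbf 1)\le x_i\le1/K\qquad\text{and}\qquad u_i(\lambda_i)\le\frac{x_i}{X-1}.\tag{6}$$

Only eligible candidates contribute to $h_j(z^*)$. The eligible candidates of type $j$ therefore have total swing at least $(1-1/X)h_j(z^*)\ge z_j^*$. By Lemma A.1, select some of them with total swing $z'_j\in[z^*_j-1/K,\,z_j^*]$. Then $\|z'-z^*\|_1\le r/K\le\delta/8$. This gives the claimed bound on $\sum_jz'_j$ and, by (5), the claimed bound on $\|\lambda_i-L(z')\|_\infty$.

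**Adding the background.** When each selected agent reads $\lambda_i$, their expected load on $e^*$ is at most $\sum_jz'_j/(X-1)\le1$, by (6). On other links it is at most $1-\epsilon$. Add background traffic that makes the total exactly $\mathbf 1$, and set $\lambda_i=L(z')$ for the background agents. This proves item 1. The expected flows themselves form a routing, so $\mathrm{OPT}\le1$.

When the readings are changed to $\mathbf 1$, each selected agent moves an expected amount $x_i$ to its path through $e^*$. The expected load vector becomes $\mathbf 1+\sum_jz'_j(a_j-b_j)=L(z')$. This proves item 2. □

### A.4 Proof of Theorem 3.1

One of Lemmas A.2 and A.3 applies. We prescribe the initial routing and all readings in advance.

- In the case of Lemma A.2, start from the expected response to $L(z)$, and give all agents the reading $L(z)$ in every round.
- In the case of Lemma A.3, start from the expected response to the readings $\lambda_i$. Give the reading $\mathbf 1$ in odd rounds and the readings $\lambda_i$ in even rounds.

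Let $\bar\ell_t$ be the expected load vector of round $t$ under this schedule. In both cases:

- $\ell_0=\bar\ell_0$, and $\bar\ell_t\ge1-\epsilon$ on every link;
- every reading of round $t+1$ is within $\delta/4$ of $\bar\ell_t$ on every link;
- $\bar\ell_t(e^*)\ge X-\delta/8$ for odd $t$.

Call round $t$ *typical* if $\|\ell_t-\bar\ell_t\|_\infty\le\delta/8$. For a deterministic algorithm all rounds are typical. In general, $\ell_t(e)$ is a constant plus at most $mK$ independent variables with values in $[0,1/K]$. By Hoeffding's inequality and a union bound over links, a round fails to be typical with probability at most $2m\exp(-\delta^2K/(32m))$.

In a typical round all loads are at least $3/4-1/8>3/8$, and the next readings differ from them by at most $3\delta/8$. These readings are therefore $\delta$-accurate. The adversary follows the schedule until the first round that is not typical, and gives exact readings afterwards.

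If rounds $1,\dots,T$ are all typical, then for every odd $t\le T$,
$$\frac{|\ell_t|}{\mathrm{OPT}}\ge\frac{X-1/4}{1+2\epsilon}\ge\frac{1-2\epsilon}{1+2\epsilon}\sqrt{r/2}\ge(1-4\epsilon)\sqrt{r/2}.$$
The second step uses $\epsilon\sqrt{r/2}\ge1$. A union bound over the rounds finishes the proof. □

### A.5 Proof of Corollary 3.2

Apply the construction above to the given rule with $\delta=1/\nu$, for $\nu=1,2,\dots$. Each execution alternates between two load vectors $\ell_0^\nu$ and $\ell_1^\nu$, possibly equal, with entries in $[3/4,X]$. Let $D^\nu_\tau$ be the total demand of type $\tau$. These demands are bounded because the loads are. Pass to a subsequence along which $(D^\nu,\ell_0^\nu,\ell_1^\nu)$ converges to some $(D,\ell_0,\ell_1)$.

Let $R_\tau(\lambda)$ be the load vector that the rule produces per unit of demand of type $\tau$. The readings of all agents converge uniformly to $\ell_0$ or $\ell_1$, according to the parity of the round. By continuity,
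$$\ell_1=\sum_\tau D_\tau R_\tau(\ell_0)\qquad\text{and}\qquad\ell_0=\sum_\tau D_\tau R_\tau(\ell_1).$$
This is an execution with exact readings and one agent for each type with $D_\tau>0$. Since $\mathrm{OPT}$ is continuous in the demands, (1) passes to the limit. □

**Remark A.4** Reading errors alone do not cause the loss. On $B_m$, let each agent keep a fraction $1-\beta$ of its old flow and send the rest to its server with the smallest reading. Then $\ell_{t+1}=(1-\beta)\ell_t+\beta s$, where $s$ is the load vector of these choices. For $p>1$ and $\delta\le1/3$, comparison with an optimal routing and Hölder's inequality give
$$\langle\ell_t^{\,p-1},s\rangle\le C\cdot\mathrm{OPT}\cdot\|\ell_t\|_p^{p-1},\qquad\text{where } C=\exp(3p\delta)\,m^{1/p}.$$
The $p$-norm is continuously differentiable on the compact simplex of load vectors with the given total, and that total is at most $m\cdot\mathrm{OPT}$. So for small enough $\beta=\beta(m,p,\epsilon)$,
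$$\|\ell_{t+1}\|_p\le(1-\beta)\|\ell_t\|_p+\beta(C+\epsilon)\mathrm{OPT}.$$
With $p=(\ln m)/\epsilon$ and $\delta\le\epsilon/p$, the ratio is eventually $1+O(\epsilon)$.

## B The lower bound for a rounded billboard

We prove Theorem 3.3 using two hubs that are congested in turn.

In this section $K=m^2$ and $X=\lfloor\sqrt m/128\rfloor\ge2$. Every pair of servers has $K$ candidates of demand $1/(2K)$. Let $L_e$ be the vector equal to $X$ on server $e$ and to $1$ elsewhere. We will use the inequality $X-1/4\ge\sqrt m/256$.

**Case 1:** *For some $e$, the candidates put total flow at least $X$ on $e$ when they read $L_e$.*

By Lemma A.1, select candidates that can use $e$ and whose flow on $e$ lies in $[X-1/K,X]$. They put at most $1/2$ on any other server. Add background traffic to make the load vector exactly $L_e$. This is a fixed point with congestion $X$. The background is at most $1$ everywhere, so moving the selected agents off $e$ shows that $\mathrm{OPT}\le2$.

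**Case 2:** *For every $e$, that flow is less than $X$.*

**Choosing two hubs.** For $e\ne e'$, say that $e$ *follows* $e'$ if, on reading $L_{e'}$, the candidates of the types $\{e,j\}$ with $j\notin\{e,e'\}$ put flow at least $m/16$ on $e$.

Fix $e'$, and let $U$ be the set of other servers that do not follow it. The types contained in $U$ put flow $\frac12\binom{|U|}2$ on $U$. This is at most $|U|m/16$, so $|U|\le m/4+1$. Thus every server is followed by more than $(m-1)/2$ others. Hence there are two servers $e_0,e_1$ that follow each other.

**Selecting the agents.** Fix $b\in\{0,1\}$ and consider the candidates of the types $\{e_b,j\}$ with $j\notin\{e_0,e_1\}$. Let $u_i$ be the flow of candidate $i$ on $e_b$ when it reads $L_{e_b}$, and $v_i$ its flow on $e_b$ when it reads $L_{e_{1-b}}$. Then $\sum u_i<X$ and $\sum v_i\ge m/16$.

Discard the candidates with $u_i>v_i/X$. Their values $v_i$ sum to at most $X^2\le m/32$. The others have swings $x_i=v_i-u_i\ge v_i/2$, of total $S\ge m/64$, and they satisfy $u_i\le x_i/(X-1)$.

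Let $S_j\le1/2$ be the total swing of type $\{e_b,j\}$. Then
$$\frac{(X-1)S_j}S\le S_j\qquad\text{and}\qquad\frac{(X-1)S_j}S\le\frac{32X}m\le\frac1{4N}.$$
Apply Lemma A.1 to each type with the target $(X-1)S_j/S$. We obtain agents whose total swings $z^b_j$ satisfy
$$0\le z_j^b\le\frac1{4N}\qquad\text{and}\qquad X-1-\frac1m\le\sum_jz_j^b\le X-1.$$

**Adding the background.** On reading $L_{e_b}$, the selected agents put flow at most $\sum_jz^b_j/(X-1)\le1$ on $e_b$. Choose the background on $e_b$ to make this load exactly $1$. On reading $L_{e_{1-b}}$, the load of $e_b$ is then in $[X-1/m,X]$.

Any other server $j$ is used by at most two selected types, of total demand at most $1$. Choose its background to make its load $1$ on reading $L_{e_0}$. On reading $L_{e_1}$ its load is then $1-z^0_j+z^1_j$.

Thus the response to $L_{e_b}$ is within $1/(4N)$ of the integer vector $L_{e_{1-b}}$ on every server. It is displayed as $L_{e_{1-b}}$, even after a perturbation smaller than $1/(4N)$. Starting from either response, the execution alternates forever with congestion at least $X-1/4$. The background is at most $1$ everywhere, so moving all selected agents off $e_0$ and $e_1$ shows that $\mathrm{OPT}\le2$. □

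## C The upper bounds

### C.1 Potential drop for load balancing

Procedure InverseLoad is invariant under scaling, so assume the total demand is $1$. Then $\mathrm{OPT}\ge1/m$. Put $\sigma=\epsilon/m$ and $\gamma=1-\alpha=\epsilon/\Lambda$. Note that $\Lambda>2$ and $\gamma<1/2$.

The vector $w_t=\ell_t+\sigma\mathbf 1$ always lies in
$$\mathcal W=\Big\{w:\ w\ge\sigma\mathbf 1,\ \sum_ew(e)=1+\epsilon\Big\}.$$
Any two entries of vectors in $\mathcal W$ have ratio at most $\exp(\Lambda)$.

For the analysis, add for every server a *virtual* agent of demand $\sigma$ that can use only that server. For $w>0$ and every agent $i$, real or virtual, let
$$Z_i(w)=\sum_{e\in S_i}w(e)^{-\alpha},\qquad p_i(e)=w(e)^{-\alpha}/Z_i(w)\quad(e\in S_i).$$
With sums running over real and virtual agents, define
$$w^+(e)=\sum_{i:\,e\in S_i}d_ip_i(e),\qquad\Phi(w)=\sum_id_i\ln Z_i(w).$$
Then $w^+\in\mathcal W$, and exact readings give $w_{t+1}=w_t^+$. Finally, let
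$$\Gamma(w)=\Phi(w)-\min_{\mathcal W}\Phi,\qquad M(w)=\sum_e\Big(\sqrt{w(e)}-\sqrt{w^+(e)}\Big)^2.$$
The next two lemmas both use the identity
$$\Phi(v)-\Phi(w)=\sum_id_i\ln\sum_{e\in S_i}p_i(e)\Big(\frac{w(e)}{v(e)}\Big)^\alpha.\tag{7}$$

**Lemma C.1** For $w\in\mathcal W$, $\ \Gamma(w^+)\le\Gamma(w)-\gamma M(w)$.

*Proof.* Apply $\ln y\le y-1$ to (7) with $v=w^+$. Since $w$ and $w^+$ have the same sum,
$$\Phi(w)-\Phi(w^+)\ge\sum_e\Big(\alpha w(e)+\gamma w^+(e)-w(e)^\alpha w^+(e)^\gamma\Big).$$
For $a,b>0$, the weighted inequality of arithmetic and geometric means gives
$$\alpha a+\gamma b-\gamma(\sqrt a-\sqrt b)^2=(1-2\gamma)a+2\gamma\sqrt{ab}\ge a^\alpha b^\gamma.$$
Apply this to each term. □

**Lemma C.2** For $w\in\mathcal W$, $\ \Gamma(w)\le4\Lambda M(w)$.

*Proof.* Let $v\in\mathcal W$. Jensen's inequality applied to (7) gives
$$\Phi(w)-\Phi(v)\le\alpha\sum_ew^+(e)\ln\frac{v(e)}{w(e)}\le\alpha\sum_ew^+(e)\ln\frac{w^+(e)}{w(e)}.$$
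The second step holds because $\sum w^+\ln(v/w^+)\le\sum(v-w^+)=0$.

Put $s_e=\sqrt{w^+(e)/w(e)}$ and $\varphi(s)=2s^2\ln s-s^2+1\ge0$. The last sum equals $\sum_ew(e)\varphi(s_e)$.

If $s\le2$, then $\ln s\le s-1$ gives $\varphi(s)\le(2s+1)(s-1)^2\le4\Lambda(s-1)^2$. If $2<s\le\exp(\Lambda/2)$, then $\varphi(s)\le\Lambda s^2\le4\Lambda(s-1)^2$. Since $\sum_ew(e)(s_e-1)^2=M(w)$, the lemma follows. □

**Lemma C.3** Under the hypotheses of Theorem 3.4, $w_t\le(1+\epsilon)^2w_t^+$ for all
$$t\ge t_0=\frac{4\Lambda^2}\epsilon\ln\frac{4m\Lambda^2}{\epsilon^4}.$$

*Proof.* The weights that an agent computes are within a factor $1\pm\delta$ of $w_t$. Each of its shares is therefore at least $\frac{1-\delta}{1+\delta}\ge\exp(-3\delta)$ times the share it would choose on an exact reading. Hence $w_{t+1}\ge\exp(-3\delta)w_t^+$, and so
$$\Phi(w_{t+1})\le\Phi(w_t^+)+3\delta(1+\epsilon)\le\Phi(w_t^+)+4\delta.$$
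Lemmas C.1 and C.2 now give
$$\Gamma(w_{t+1})\le\Big(1-\frac\gamma{4\Lambda}\Big)\Gamma(w_t)+4\delta.$$

Each $\ln Z_i$ varies by at most $\Lambda$ on $\mathcal W$, so $\Gamma(w_0)\le2\Lambda$. For $t\ge t_0$ we obtain
$$\Gamma(w_t)\le2\Lambda\exp\Big(-\frac{\gamma t}{4\Lambda}\Big)+\frac{16\Lambda\delta}\gamma\le\frac{\epsilon^4}{m\Lambda}=\gamma\epsilon^2\sigma.$$
Since $\Gamma\ge0$, Lemma C.1 yields $M(w_t)\le\epsilon^2\sigma$. Thus for every $e$,
$$\sqrt{w_t(e)}\le\sqrt{w^+_t(e)}+\epsilon\sqrt\sigma\le(1+\epsilon)\sqrt{w_t^+(e)}.\qquad\square$$

### C.2 Proof of Theorem 3.4

Fix $t\ge t_0$ and write $w=w_t$. Let $g_i(e)$ be the flow of real agent $i$ on server $e$ in an optimal routing. For $e\in S_i$ we have $1/Z_i(w)\le w(e)^\alpha$. Therefore
$$\sum_{i\text{ real}}\frac{d_i}{Z_i(w)}\le\sum_e\sum_{i\text{ real}}g_i(e)\,w(e)^\alpha\le\mathrm{OPT}\sum_ew(e)^\alpha\le(1+\epsilon)\,m\,\mathrm{OPT}^{1+\alpha}.\tag{8}$$
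The last step uses the concavity of $y^\alpha$ and the fact that the average entry of $w$ is $(1+\epsilon)/m\le(1+\epsilon)\mathrm{OPT}$.

Let $e$ be a most loaded server and $\rho=w(e)/\mathrm{OPT}$. Then $1\le\rho\le(1+\epsilon)m$. By Lemma C.3 and the definition of $w^+$,
$$w(e)^{1+\alpha}\le(1+\epsilon)^2\,w(e)^\alpha w^+(e)\le(1+\epsilon)^2\Big(\sum_{i\text{ real}}\frac{d_i}{Z_i(w)}+\sigma w(e)^\alpha\Big).$$
Divide by $\mathrm{OPT}^{1+\alpha}$, and use (8) and $\sigma\le\epsilon\cdot\mathrm{OPT}$:
$$\rho^{2-\gamma}\le(1+\epsilon)^2\big((1+\epsilon)m+\epsilon\rho^\alpha\big)\le(1+\epsilon)^4m.$$
Also $\rho^\gamma\le\exp(\gamma\Lambda)=\exp(\epsilon)$. Hence
$$|\ell_t|/\mathrm{OPT}\le\rho\le\exp(5\epsilon/2)\sqrt m\le(1+4\epsilon)\sqrt m.$$

On $G_n$, the agents that use narrow links form an instance of $B_{2n}$ with optimum at most $\mathrm{OPT}$. The bound just proved applies to the narrow links. These agents have total demand at most $2n\cdot\mathrm{OPT}$. A link of capacity $n$ carries at most that amount, plus at most $n\cdot\mathrm{OPT}$ from agents whose only path is that link. Its load is therefore at most $3\cdot\mathrm{OPT}$. □

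### C.3 Proof of Theorem 3.5

Here $w_t=\ell_t+(|\ell_t|/m)\mathbf 1$ and $\Delta_t=\max_e|\ln(w_{t+1}(e)/w_t(e))|$.

**Contraction.** Suppose all ratios $w_{t+1}(e)/w_t(e)$ lie in an interval $[a,b]$. The corresponding ratios of path prices lie in $[a^\theta,b^\theta]$. So the exact share of any path changes by a factor of at most $(b/a)^\theta$, in either direction. Reading errors contribute a factor of at most $\big(\frac{1+\delta}{1-\delta}\big)^\theta\le\exp(3\delta/2)$ in each of the two rounds. The same bounds then hold for the loads, for their maximum, and for $w$. Thus
$$\Delta_{t+1}\le\theta\ln(b/a)+3\delta.$$

The entries of any one vector $w_t$ are within a factor $m+1$ of each other, so $\Delta_1\le\ln(m+1)+3\delta$. For $t\ge1$, taking $b=1/a=\exp(\Delta_t)$ gives $\Delta_{t+1}\le(1-1/\ln m)\Delta_t+3\delta$. Hence
$$\Delta_t\le(1-1/\ln m)^{t-1}\ln(m+1)+3\delta\ln m\le2$$
for all $t\ge1+\ln m\cdot\ln\ln(m+1)$.

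**Quality.** Fix such a $t$. Under exact shares, an agent spends the same amount on each of its paths, and this amount is at most $d_i$ times its cheapest price. Allowing for reading errors, its total cost is at most $2qd_i$ times that price. Summing over agents and comparing with an optimal routing,
$$\sum_ew_t(e)^\theta\ell_{t+1}(e)\le2q\cdot\mathrm{OPT}\sum_ew_t(e)^\theta.$$

Write $w=w_{t+1}$, $\ell=\ell_{t+1}$ and $A=2\exp(2)\,q\cdot\mathrm{OPT}$. Since $\theta\Delta_t\le1$, we get
$$\sum_ew(e)^\theta\big(\ell(e)-A\big)\le0.$$

Let $\rho=|\ell|/A$, and assume $\rho>2$, since otherwise we are done. A most loaded link contributes at least $|\ell|^{1+\theta}/2$ to the sum. Each negative term has absolute value at most $A(A+|\ell|/m)^\theta$. Therefore
$$\rho^{1+\theta}\le2m(1+\rho/m)^\theta.$$
If $\rho\le m$, this gives $\rho^{1+\theta}\le4m$. If $\rho>m$, it gives $\rho\le4m^{1-\theta}$. In both cases $\rho\le4m^{1/(1+\theta)}$. Finally $1/(1+\theta)\le2/3+1/\ln m$, so $\rho=O(m^{2/3})$. □
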